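# Joint Privacy and Quantization When the Server Chooses the Seed

Claude

*Autonomous unpublished manuscript*

**Abstract**—Users in federated learning must both compress and privatize their model updates, and joint designs try to let the quantization error serve as privacy noise. These designs depend on a seed shared with the server, the party they protect against. We determine what can be achieved, as the dimension $d$ grows, when privacy must hold for every seed.

First, we compute the $(\epsilon,\delta)$ privacy of the JoPEQ scheme for random lattices with error variance $q$, added Gaussian noise of variance $\tau^2$, fixed $\epsilon$, and $\log d\ll\log(1/\delta)\ll d$. It is that of Gaussian noise with variance $\tau^2$ if $\tau^2<3q/4$, variance $2q\tau^2/(2q-\tau^2)$ if $3q/4<\tau^2\le q$, and variance $\tau^2+q$ if $\tau^2\ge q$.

Second, we find the optimal trade-off over all unbiased schemes. For updates of power $P$, fixed sensitivity, and the concentrated differential privacy of Gaussian noise with variance $\sigma^2$, the least rate that gives distortion $D>\sigma^2$ is $\frac12\log(1+P/D)+\sigma^2/(2D)$ nats per entry. A scheme with no seed and an exponentially large codebook attains it. The same scheme removes the second term for $(\epsilon,\delta)$ privacy in the range above.

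## I. Introduction

Federated learning (FL) trains a model from updates that users send to a server. The updates are long and can reveal the data behind them, so they are quantized and also perturbed for local differential privacy (LDP). Both steps add distortion. Joint privacy enhancement and quantization (JoPEQ), due to Lang, Sofer, Shaked and Shlezinger [1], aims to pay for this only once. It adds a weak privacy preserving noise (PPN), applies a dithered lattice quantizer, and counts the quantization error as the rest of the privacy noise.

Several lines of work pursue this goal. Dithering can produce exactly Gaussian errors when the decoder is trusted [3], [4]. Shahmiri, Ling and Li [2] stressed that an untrusted decoder also sees the dither, and built a Laplace quantizer that accounts for this. Order-optimal trade-offs for pure LDP appear in [5]. General mechanisms can be compressed with shared random codebooks [6], [7], in [7] to nearly their mutual information, at a constant-factor loss in $\epsilon$.

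The $(\epsilon,\delta)$ guarantees in [6], [7] are averages over the seed. As [1] points out, the server might design the seed maliciously. Even an honest seed shared at initialization is known to the server before it chooses the models on which updates are computed. A guarantee for every seed covers both cases. It can be obtained by quantizing an already private output, as in [8], but that argument gives no credit for the quantization error. Seedless mechanisms [9], [10] also provide it. To our knowledge, neither the every-seed privacy of high-dimensional lattice quantization nor the best every-seed rate was known.

In this work we answer both questions as $d\to\infty$. For Gaussian PPN and random lattices, JoPEQ has three phases when $\epsilon$ is fixed and $\log d\ll\log(1/\delta)\ll d$. If the PPN makes up less than $3/7$ of the distortion, quantization adds no privacy to first order. The quantization error counts in full only once the PPN makes up half of the distortion.

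We then optimize over all unbiased encoders and decoders. Under zero-concentrated differential privacy (zCDP), privacy for every seed costs exactly $\sigma^2/(2D)$ nats per entry above the non-private rate. At the accuracy of the Gaussian mechanism this is half a nat, whereas separate privatization and quantization needs unbounded rate.

Section II sets up the model. Section III states and discusses the results, and Section IV concludes. The proofs of the main results are in the Appendix.

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $(r)_+=\max(r,0)$. Positive constants $c,C$ do not depend on $d$ and may change between occurrences. Throughout, $d$ is sufficiently large.

## II. System Model and Preliminaries

### A. Federated Learning with a Shared Seed

In each round a user holds an update clipped to $\mathcal X=\{x\in\mathbb R^d:\|x\|^2\le dP\}$. Two updates are *neighbors* if $\|x-x'\|\le\Delta$, where $\Delta$ bounds the effect of one data record.

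A *scheme* consists of a seed $S$, an encoder $p_S(m|x)$ that may use private randomness, and a decoder $\hat x=c_S(M)$. The server sees $S$ and the message $M$. The scheme is *seedless* if $S$ is constant.

### B. Quantization Preliminaries

Let $Q$ be the nearest-point map of a lattice $\mathcal L\subset\mathbb R^d$. JoPEQ outputs
$$\hat x=Q(x+u+n)-u,$$
where the seed determines the dither $u$, and $n$ is the private PPN. We use the full lattice, so there is no overloading, and fixed clipping replaces the data-dependent scaling of [1].

We take $n\sim\mathcal N(0,\tau^2I)$. The Laplace and $t$ prescriptions in [1] divide a nonvanishing characteristic function by one with zeros, so they do not define a PPN.

Define $q$ by requiring that a ball of radius $\sqrt{dq}$ have the volume of a lattice cell.

**Definition II.1 (Smooth lattices).** A sequence of lattices with fixed $q$ is *smooth with packing efficiency* $\psi>0$ if:

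- *L1:* the squared covering radius is at most $q(d+C\log d)$;
- *L2:* every ball of radius $r\ge\sqrt{dq}$ contains at most $d^C(r^2/dq)^{d/2}$ lattice points;
- *L3:* the minimum distance is $(2\psi+o(1))\sqrt{dq}$.

By L1, and since balls minimize the second moment, JoPEQ with a uniform dither then has distortion $\tau^2+q+o(1)$ per entry.

Haar–Siegel random lattices are smooth with $\psi=1/2$, with probability tending to one. Indeed, by [12], with such probability every ball whose volume is $d^4$ cell volumes contains between $d^4/2$ and $3d^4/2$ lattice points. This gives L1 and the upper bound in L3. A ball of radius $r>1$ can be covered by $Cd^{5/2}r^d$ unit balls [13], which gives L2. The lower bound in L3 follows from Siegel's mean value theorem [14].

### C. Local Differential Privacy Preliminaries

**Definition II.2.** A scheme is $(\epsilon,\delta)$-*LDP for every seed* if, for all values of $S$, all neighbors $x,x'$ and all sets $E$ of messages,
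$$p_S(E|x)\le e^\epsilon p_S(E|x')+\delta .$$

**Definition II.3.** A scheme is *$\sigma^2$-concentrated for every seed* if, for all values of $S$, all neighbors and all $\alpha>1$, the Rényi divergence satisfies
$$\mathsf D_\alpha\big(p_S(\cdot|x)\,\|\,p_S(\cdot|x')\big)\le\frac{\alpha\Delta^2}{2\sigma^2}.$$

Definition II.3 is the zCDP guarantee [11] of Gaussian noise with variance $\sigma^2$.

To put Definition II.2 on the same scale, write $\delta=e^{-\ell}$ and let $\Delta_*$ be the supremum of the sensitivities at which it holds. The *effective variance* is
$$\sigma_{\rm eff}^2=2\ell\Delta_*^2/\epsilon^2 .$$
For the Gaussian mechanism with fixed $\epsilon$ and $\ell\to\infty$, it tends to the noise variance.

### D. Problem Formulation

We seek schemes that meet three requirements.

- *R1, Privacy:* Definition II.2 or II.3 holds.
- *R2, Compression:* there are at most $e^{dR}$ messages.
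- *R3, Accuracy:* $\mathbb E\hat x=x$ and $\mathbb E\|\hat x-x\|^2\le dD$ for all $x\in\mathcal X$.

The expectations in R3 include an honestly drawn seed. A cheating server may therefore lose accuracy, but it cannot weaken privacy. A rate $R$ is *achievable* if R1–R3 can be met for all large $d$.

## III. Privacy and Quantization for Every Seed

### A. The Privacy of JoPEQ

**Theorem III.1.** *Consider JoPEQ with Gaussian PPN and smooth lattices of packing efficiency $\psi$. Fix $\epsilon,q,\tau^2>0$ with $\tau^2\ne(1-\psi^2)q$. Let $\delta=e^{-\ell}$, where $\ell/\log d\to\infty$ and $\ell/d\to0$. Then $\sigma^2_{\rm eff}\to v$, where*
$$
v=\begin{cases}
\tau^2, & \tau^2<(1-\psi^2)q,\\[2pt]
\dfrac{2q\tau^2}{2q-\tau^2}, & (1-\psi^2)q<\tau^2\le q,\\[6pt]
\tau^2+q, & \tau^2\ge q .
\end{cases}\tag{1}
$$

*Proof:* See Appendix A.

For a random lattice the first threshold is $3q/4$, where $v$ jumps from $0.75q$ to $1.2q$. The second threshold is Poltyrev's limit for lattice decoding [15].

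The phases have a geometric explanation. Above the second threshold, exponentially many lattice points compete for every input. Below it, the server can place one lattice point close enough to the update to rival all the others. Below the first threshold it can place two, and the message then reveals on which side of their bisector the noisy update fell.

The loss is caused by the choice of seed. For a fixed pair of neighbors, all but an exponentially small fraction of dithers give the privacy of variance $\tau^2+q$ (Remark A.4).

**Corollary 1.** *Under the assumptions of Theorem III.1, $v\le2\tau^2$, with equality only at $\tau^2=q$. Moreover, $v$ equals the distortion $D=\tau^2+q$ if and only if $\tau^2\ge D/2$.*

As in [1], measure the rate by the number of lattice points in the support sphere, whose squared radius is about $d(P+D)$. This gives $\frac12\log(1+P/D)+\frac12\log(D/q)$. Full use of the quantization error therefore costs JoPEQ at least half a bit per entry.

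### B. A Seedless Quantizer

We next replace the additive PPN by randomized rounding. The parameters are $0<\sigma_1^2<D_1$ and $\eta>0$.

*1) Initialization:* Set $r_0=\sqrt d\,(D_1-\sigma_1^2)/\sqrt{D_1}$ and
$$k(z)=e^{-U(z)},\qquad U(z)=\frac{(\|z\|-r_0)_+^2}{2\sigma_1^2}.\tag{2}$$
Let $\mathcal B$ be the centered ball of squared radius $d(P+D_1+\eta)$. Fix a public codebook $c_1,\dots,c_N\in\mathcal B$ with $N=\lceil e^{\eta d}\operatorname{vol}(\mathcal B)/\!\int k\rceil$. Define
$$Z(y)=\sum_i k(c_i-y),\qquad \pi_y(i)=k(c_i-y)/Z(y).$$

*2) Encoding:* The user finds a point $y$ exponentially close to $x$ with $\sum_i\pi_y(i)c_i=x$, and sends $M\sim\pi_y$.

*3) Decoding:* The server outputs $c_M$.

Appendix B shows that a suitable codebook and such a point $y$ exist.

### C. Analysis

*1) Concentrated privacy:* This quantizer is optimal among all schemes, with or without a seed.

**Theorem III.2.** *Fix $P,D,\sigma^2,\Delta>0$, and require schemes to be $\sigma^2$-concentrated for every seed. If $D<\sigma^2$, no rate is achievable. If $D>\sigma^2$, the infimum of the achievable rates is*
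$$R^*=\frac12\log\Big(1+\frac PD\Big)+\frac{\sigma^2}{2D},\tag{3}$$
*and the seedless quantizer achieves every $R>R^*$.*

*Proof:* See Appendix B.

For comparison, adding Gaussian noise and then applying an optimal unbiased quantizer has rate $\frac12\log\frac{P+D}{D-\sigma^2}$. Its excess over the first term of (3) is $-\frac12\log(1-\sigma^2/D)$. This diverges as $D\downarrow\sigma^2$, while the optimal excess tends to half a nat. For $D\gg\sigma^2$ the two agree to first order, so joint design gains little there.

*2) Approximate privacy:* The second term of (3) is the cost of protecting exponentially unlikely messages. It disappears when $\delta$ can absorb them.

**Theorem III.3.** *Fix $P,\epsilon>0$ and $D>\sigma^2>0$. Let $\ell\to\infty$ with $\ell/d\to0$, and let $\Delta=\epsilon\sigma/\sqrt{2\ell}$. The seedless quantizer achieves every $R>\frac12\log(1+P/D)$ with $(\epsilon,e^{-\ell})$-LDP. No rate below $\frac12\log(1+P/D)$ is achievable, even without privacy.*

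*Proof:* See Appendix C.

The half bit paid by JoPEQ can thus be avoided by changing the encoder.

### D. Discussion

Guarantees for every seed compose over rounds in the usual way, provided the private randomness is fresh. This remains true when the seed is reused and the server chooses models adaptively. The seedless quantizer also gives independent zero-mean errors across users, so averaging $K$ updates has distortion at most $D/K$.

Several ingredients have precedents. The kernel (2) is the integrand in Hadwiger's formula for the Wills functional [19]. Its privacy proof extends the shifted-sum argument for the discrete Gaussian [9], and sampling from a random codebook follows [6]. A half-nat gap also occurs in wiretap codes built from uniformly flat Gaussian sums [16]. Our converse is related to the bound on Fisher information in [17], and to lower bounds on the randomness that privacy requires [18].

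The results have limitations. They are asymptotic, and the seedless encoder takes exponential time. Theorem III.1 covers Gaussian PPN and smooth lattices, and it excludes the jump point and constant $\delta$. It determines a worst-case privacy parameter, and does not show that a server can realize the worst pair of updates in a given learning task.

## IV. Conclusions

We studied joint privacy and quantization in high dimension when the server controls the seed. With Gaussian PPN and smooth lattices, and for the stated range of $\delta$, JoPEQ has three phases and quantization at most doubles the effective variance of the PPN. Over all unbiased schemes, concentrated privacy costs exactly $\sigma^2/(2D)$ extra nats per entry, and an untrusted seed gives no first-order advantage over having no seed.

## Appendix

### A. Proof of Theorem III.1

Scale so that $q=1$, and write $s=\tau^2$ and $D=1+s$. Since the server chooses the dither, we must analyze $x\mapsto Q(x+n)$ at all $x\in\mathbb R^d$. Put
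$$y=x+n,\qquad M=Q(y),\qquad w=M-y,$$
and let $P_x$ be the law of $M$. Let $\lambda_0$ be a lattice point nearest to $x$, and put $a=\|x-\lambda_0\|^2/d$.

Fix a small $\eta>0$. The constants $c,C$ may depend on $\eta$, but those in $O(\eta)$ and $O(\sqrt\eta)$ do not. All bounds are uniform in $x$. Define
$$\mathcal T=\{\lambda\in\mathcal L:\ |\|\lambda-x\|^2-dD|\le\eta d\},$$
$$\chi=\|n\|^2-ds,\qquad \zeta=\langle n,w\rangle,\qquad \omega=\|w\|^2-d .$$
A *statistic* is a variable
$$\Gamma=\langle b_1,n\rangle+\langle b_2,w\rangle+(\beta_1\chi+\beta_2\zeta+\beta_3\omega)/\sqrt d$$
with deterministic coefficients of bounded norm. Set
$$V(\Gamma)=s\|b_1\|^2+\|b_2\|^2+2s^2\beta_1^2+s\beta_2^2 .$$
This is the variance $\Gamma$ would have if $\beta_3=0$ and $w$ were standard Gaussian and independent of $n$.

#### 1) Two estimates

**Lemma A.1.**

*(i) For $0\le\mu\le c\sqrt d$,*
$$\mathbb E[e^{\mu\Gamma};M\in\mathcal T]\le d^C\exp\big(\mu^2V(\Gamma)/2+C\mu^3/\sqrt d\big).$$
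*If $\Gamma$ depends only on $n$, the restriction to $\mathcal T$ can be dropped.*

*(ii) Each $\lambda\in\mathcal T$ has $P_x(\lambda)\le d^CD^{-d/2}e^{\eta d/2}$.*

*(iii) $\Pr(M\notin\mathcal T,\ \|M-x\|^2\ge d)\le e^{-cd}$.*

*Proof.* Let $\phi_\kappa(z)=\kappa^{-d/2}\exp(d/2-\|z\|^2/2\kappa)$, which is $(2\pi e)^{d/2}$ times the $\mathcal N(0,\kappa I)$ density. For any center $p$ and integer $j\ge d$, L2 gives
$$\sum_{\lambda:\ \lfloor\|\lambda-p\|^2\rfloor=j}\phi_\kappa(\lambda-p)\le d^C\exp\Big(-\frac d2\,I\Big(\frac{j}{d\kappa}\Big)\Big),\tag{A.1}$$
where $I(r)=r-1-\log r$. For bounded $\kappa$, the sum over $j\ge d$ is at most $d^C$.

By L1, $\omega\le C\log d$. Hence
$$P_x(\lambda)\le d^C\,\mathbb E\phi_1(\lambda-x-n)=d^C\phi_D(\lambda-x).$$
This proves (ii), and with (A.1) it proves (iii).

For (i), choose $c$ so that $|\mu\beta_3|/\sqrt d\le1/2$. Then $e^{\mu\beta_3\omega/\sqrt d}\le d^C\phi_1(w)$. Let $\Gamma'$ be $\Gamma$ without its last term. The expectation in (i) is at most $d^C\sum_{\lambda\in\mathcal T}G(\lambda-x)$, where
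$$G(z)=\mathbb E_n\big[\phi_1(z-n)\,e^{\mu\Gamma'(n,\,z-n)}\big].$$
Gaussian integration gives $G(z)=W\phi_\kappa(z-z_*)$, with $\|z_*\|=O(\mu)$ and $\kappa=D+O(\mu/\sqrt d)$. Here $W$ is the value of $\mathbb Ee^{\mu\Gamma'}$ for an independent standard Gaussian $w$.

In that model $\Gamma'$ is a centered quadratic polynomial whose quadratic part has operator norm $O(d^{-1/2})$. Therefore $\log W\le\mu^2V(\Gamma)/2+C\mu^3/\sqrt d$. For small $c$ and $\eta$, every $\lambda\in\mathcal T$ has $\|\lambda-x-z_*\|^2\ge d$, so (A.1) bounds the sum. The last claim in (i) is the bound on $W$. ∎

**Lemma A.2.** *Let $y'\sim\mathcal N(p,\kappa I)$ with $\kappa\le s$, let $0<r_1<r_2\le\sqrt d$, and fix $c_0>0$. Suppose that every $\lambda$ in a set $\mathcal L'\subset\mathcal L$ satisfies $(\mathbb E\|y'-\lambda\|^2)^{1/2}\ge r_2+c_0\sqrt d$. Then*
$$\Pr\big(\operatorname{dist}(y',\mathcal L')\le r_1\big)\le d^C\exp\big(-c_0\sqrt d\,(r_2-r_1)/4s\big).$$

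*Proof.* The function $F_\lambda(r)=\Pr(\|y'-\lambda\|\le r)$ is log-concave by Prékopa's theorem. By Gaussian concentration, its median $m$ is at least $r_2+c_0\sqrt d/2$, and $F_\lambda(r_2)\le\frac12e^{-(m-r_2)^2/2\kappa}$. Concavity gives
$$\frac{\log F_\lambda(r_2)-\log F_\lambda(r_1)}{r_2-r_1}\ge\frac{\log F_\lambda(m)-\log F_\lambda(r_2)}{m-r_2}\ge\frac{c_0\sqrt d}{4s}.$$
Finally, $\sum_\lambda F_\lambda(r_2)$ is the expected number of lattice points within $r_2$ of $y'$, which is at most $d^C$ by L2. ∎

#### 2) A slope bound for all events

**Lemma A.3.** *For every $x$, unit vector $\theta$ and set $E\subset\mathcal L$ with $f=-\log P_x(E)\le cd$,*
$$|\partial_\theta\log P_x(E)|\le(1+O(\sqrt\eta))\sqrt{2f/v}+C\sqrt{\log d}.$$

*Proof.* Put $t=\langle\theta,n\rangle$ and $g(\lambda)=\mathbb E[t\mid M=\lambda]$. Differentiating the Gaussian density gives
$$\partial_\theta\log P_x(E)=\mathbb E[g(M)\mid M\in E]/s .$$
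If $s<1-\psi^2$, the claim is the standard bound $|\mathbb E[t\mid M\in E]|\le\sqrt{2sf}$. Assume from now on that $s>1-\psi^2$.

We will find a set $\mathcal G$ with $P_x(\mathcal G^c)\le e^{-cd}$ such that, for $0\le\mu\le c\sqrt d$,
$$\mathbb E[e^{\mu g(M)};M\in\mathcal G]\le d^C\exp\Big(\frac{\mu^2}2\Big(\frac{s^2}v+O(\sqrt\eta)\Big)+C\mu\sqrt{\log d}\Big).\tag{A.2}$$
This suffices. Apply Jensen's inequality to $g1_{\mathcal G}$ given $M\in E$, with $\mu=\sqrt{2v(f+\log d)}/s$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $e^f\sqrt{sP_x(\mathcal G^c)}=o(1)$ when the constant $c$ in the lemma is small. Replacing $\theta$ by $-\theta$ gives the absolute value.

*Step 1: Good messages.* Let $\mathcal N$ be the set of lattice points within squared distance $d+C\log d$ of $x$, with $C$ from L1. It contains $\lambda_0$ and has at most $d^C$ elements.

By L3, each $\lambda'\neq\lambda_0$ has $\mathbb E\|y-\lambda'\|^2\ge(\psi^2+s-o(1))d$, and $\psi^2+s>1$. By L1, each such point is output with probability at most $e^{-cd}$. Summing over $\mathcal N$ and using Lemma A.1(iii),
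$$\Pr(M\notin\mathcal T\cup\{\lambda_0\})\le e^{-cd}.\tag{A.3}$$

Call $\lambda\in\mathcal T$ *good* if

- (G1) $|\langle\lambda-x,\lambda'-x\rangle|\le\eta d$ for all $\lambda'\in\mathcal N$;
- (G2) $\|\lambda'-x\|^2+s\|\lambda'-\lambda\|^2\ge(D+c_1)d$ for all lattice points $\lambda'\notin\mathcal N\cup\{\lambda\}$.

The messages that violate (G1) have total probability at most $e^{-cd}$, by Lemma A.1(i) and a union bound.

A pair that violates (G2) has $\|\lambda'-x\|^2\ge d$ and $\|\lambda'-\lambda\|^2\ge3\psi^2d$. Consequently,
$$\|\lambda'-\lambda\|^2\le(1+c_1/s)d,\qquad\|\lambda'-x\|^2\le(D+c_1-3s\psi^2)d .$$
If such pairs exist, L2 bounds their number by $d^C[(1+c_1/s)(D+c_1-3s\psi^2)]^{d/2}$. Choose $c_1>0$, independently of $\eta$, so that the bracket is below $D$. For small $\eta$, Lemma A.1(ii) then bounds the probability of these messages by $e^{-cd}$.

*Step 2: Three cases.*

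- *Captured case, $a+s<1-\sqrt\eta$.* Apply Lemma A.2 to $\mathcal L\setminus\{\lambda_0\}$ with $r_1^2=(1-\sqrt\eta/2)d$ and $r_2^2=d$. It shows that $M=\lambda_0$ except with probability $e^{-cd}$. Since $\mathbb Eg(M)=0$, we get $g(\lambda_0)=o(1)$, so (A.2) holds for $\mathcal G=\{\lambda_0\}$.
- *Free case, $a+s>1+\sqrt\eta$.* Here $P_x(\lambda_0)\le e^{-cd}$ by L1. Let $\mathcal G$ be the set of good messages.
- *Critical case, $|a+s-1|\le\sqrt\eta$.* Let $\mathcal G$ consist of the good messages and $\lambda_0$. For small $\eta$ this case requires $s\le1$.

The remaining steps treat the free and critical cases.

*Step 3: A Gaussian that dominates the posterior.* Fix a good $\lambda$. Let $B(y)=\|y-\lambda\|^2-\|y-\lambda_0\|^2$, which is affine in $y$. Let $\nu_m$ be the isotropic Gaussian with density proportional to
$$\exp\Big(-\frac{\|y-x\|^2}{2s}-\frac{m_1}2(\|y-\lambda\|^2-r^2)-\frac{m_2}2B(y)\Big),$$
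where $r=\sqrt d-C_1\log d/\sqrt d$ and $C_1$ is a large constant.

At $m=(1,0)$ the mean is $x+s(\lambda-x)/D$ and the variance is $s/D$. For every $\lambda'$ this gives
$$\mathbb E\|y-\lambda'\|^2=\frac{\|\lambda'-x\|^2+s\|\lambda'-\lambda\|^2}{D}+O(\eta)d.\tag{A.4}$$
The right side is $d+O(\eta)d$ for $\lambda'=\lambda$. By (G1), it is $\|\lambda'-x\|^2+sd+O(\eta)d$ for $\lambda'\in\mathcal N$.

Let $J(m)$ be $1/d$ times the logarithm of the normalizing integral. Its Hessian is the covariance matrix of $(\|y-\lambda\|^2,B)$ divided by $4d$. If $\nu_m$ has mean $p$ and variance $\kappa$, then
$$\operatorname{Var}(\alpha\|y-\lambda\|^2+\beta B)=2\alpha^2\kappa^2d+4\kappa\|\alpha(p-\lambda)-\beta(\lambda-\lambda_0)\|^2 .$$
By L3, $J$ is therefore uniformly strongly convex near $(1,0)$.

In the free case, minimize $J$ subject to $m_2=0$. In the critical case, minimize it subject to $m_2\ge0$. By (A.4), the relevant derivatives at $(1,0)$ are $O(\eta)$ and $O(\sqrt\eta)$, respectively, and so is the distance from $(1,0)$ to the minimizer. The resulting Gaussian $\nu$ satisfies $\mathbb E_\nu\|y-\lambda\|^2=r^2$. In the critical case it also satisfies $\mathbb E_\nu B\le0$ and $m_2\mathbb E_\nu B=0$.

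Consider the event
$$\mathcal A=\{r^2-1\le\|y-\lambda\|^2\le r^2,\quad \mathbb E_\nu B-1\le B\le\mathbb E_\nu B\}.$$
Then $\nu(\mathcal A)\ge c/d$. To see this, use two coordinates whose span contains $\lambda-\lambda_0$ and $p-\lambda$. With probability at least $c/\sqrt d$, both are within $O(1)$ of their means and the condition on $B$ holds. The other coordinates contribute $\kappa$ times a chi-square variable with $d-2$ degrees of freedom, whose density is at least $c/\sqrt d$ within $O(\sqrt d)$ of its mean.

Moving $m$ by $\xi$ changes each root mean square distance by $O(\xi\sqrt d)$. By (A.4), (G1) and (G2), Lemma A.2 thus applies to $\nu$, with $r_1=r$ and $r_2=\sqrt d$. It covers all lattice points other than $\lambda$ and, in the critical case, $\lambda_0$. For large $C_1$ its bound is below $d^{-2}$. In the critical case, $B\le0$ on $\mathcal A$ handles $\lambda_0$. Hence the part of $\mathcal A$ in the cell of $\lambda$ has $\nu$-measure at least $c/d$.

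Relative to $\nu$, the law of $y$ given $M=\lambda$ has density proportional to
$$1\{Q(y)=\lambda\}\exp\Big(\frac{m_1}2(\|y-\lambda\|^2-r^2)+\frac{m_2}2B(y)\Big).$$
This is at most $d^C$ by L1, and at least $c$ on that part of $\mathcal A$. So the posterior is at most $d^C\nu$.

For fixed $\lambda$, a statistic is a quadratic polynomial in $y$ with gradient $O(1)$ at $p$ and Hessian $O(d^{-1/2})I$. Its centered log-moment generating function under $\nu$ is at most $C\mu^2$ for $|\mu|\le c\sqrt d$. Jensen's inequality with $\mu=\pm\sqrt{\log d}$ yields
$$|\mathbb E[\Gamma\mid M=\lambda]-\mathbb E_\nu\Gamma|\le C\sqrt{\log d}.\tag{A.5}$$

*Step 4: Integration by parts.* Let $F=\theta-\gamma n$, where $\gamma=0$ in the free case and $\gamma=\langle\theta,x-\lambda_0\rangle/(ds)$ in the critical case. Define
$$\Gamma_0=\frac ts-\langle\theta,w\rangle-\frac\gamma s\chi+\gamma\zeta,\qquad\Gamma_1=\langle F,w\rangle,$$
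$$\Gamma_2=t-\gamma\langle n,x-\lambda_0\rangle-\gamma\chi .$$
All three are statistics. In the critical case $\Gamma_2=\langle F,y-\lambda_0\rangle$, and in the free case $m_2=0$.

Since $\nabla\log\nu=-n/s+m_1w+m_2(\lambda-\lambda_0)$, the identity $\mathbb E_\nu[\operatorname{div}F+\langle F,\nabla\log\nu\rangle]=0$ reads
$$\mathbb E_\nu\Gamma_0=(m_1+m_2-1)\mathbb E_\nu\Gamma_1+m_2\mathbb E_\nu\Gamma_2.\tag{A.6}$$
Put $V_0=V(\Gamma_0)=1/s+1+\gamma^2d(2+s)$ and $\Gamma_*=t-\Gamma_0/V_0$. Then $V(\Gamma_*)=s-1/V_0$.

In the free case, $V(\Gamma_*)=s^2/(1+s)\le s^2/v$. In the critical case,
$$V_0\le\frac1s+1+\frac{a(2+s)}{s^2}=\frac2{s^2}+O(\sqrt\eta),$$
so $V(\Gamma_*)\le s-s^2/2+O(\sqrt\eta)=s^2/v+O(\sqrt\eta)$.

By (A.5) and (A.6), there is $\xi=O(\sqrt\eta)$ such that every good $\lambda$ satisfies
$$g(\lambda)\le\max_{\pm,\pm}\mathbb E[\Gamma_*\pm\xi\Gamma_1\pm\xi\Gamma_2\mid M=\lambda]+C\sqrt{\log d}.$$
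These four statistics do not depend on $\lambda$. Jensen's inequality and Lemma A.1(i) give (A.2) for the good messages. The cubic term is absorbed by decreasing $c$.

*Step 5: The message $\lambda_0$ in the critical case.* Let $\nu$ be $\mathcal N(x,sI)$ tilted by $e^{-m\|y-\lambda_0\|^2/2}$. Take the least $m\ge0$ for which $\bar r^2:=\mathbb E_\nu\|y-\lambda_0\|^2\le r^2$. Then $m=O(\sqrt\eta)$.

The shell $\bar r^2-1\le\|y-\lambda_0\|^2\le\bar r^2$ has $\nu$-measure at least $c/\sqrt d$, and Lemma A.2 applies to all other lattice points. Since $m=0$ or $\bar r=r$, the posterior is again at most $d^C\nu$, and (A.5) holds.

For $\Gamma_0'=t/s-\gamma\chi/s$, integration by parts gives $\mathbb E_\nu\Gamma_0'=-m\mathbb E_\nu\Gamma_2$. We have $V(\Gamma_0')\le V_0$, and both $\Gamma_0'$ and $\Gamma_2$ depend only on $n$. Repeating Step 4 with $\Gamma_0'$ bounds the contribution of $\lambda_0$ and completes (A.2). ∎

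#### 3) Lower bound on the effective variance

By Lemma A.3 and $\ell\gg\log d$, the function $x\mapsto\log\max(P_x(E),\delta e^{-\epsilon})$ has Lipschitz constant at most $(1+O(\sqrt\eta))\sqrt{2\ell/v}$. If $\Delta$ times this constant is at most $\epsilon$, then $P_x(E)\le e^\epsilon P_{x'}(E)+\delta$ for all neighbors. Letting $\eta\to0$ gives $\liminf\sigma^2_{\rm eff}\ge v$.

#### 4) Upper bound on the effective variance

In each phase we exhibit $x_0$, $\theta$ and $E$ such that $f(T)=-\log P_{x_0-T\theta}(E)$ satisfies
$$f(0)\le C,\qquad f(T)\ge(1-o(1))\frac{T^2}{2v}\quad\text{when }T^2\asymp\ell.\tag{A.7}$$

*Phase $s<1-\psi^2$.* Let $\lambda_1$ be a shortest nonzero lattice vector. Take $x_0=\lambda_1/2$, $\theta=\lambda_1/\|\lambda_1\|$ and $E=\{\lambda_1\}$. The cell of $\lambda_1$ lies in $\{\langle\theta,y-x_0\rangle\ge0\}$, so $f(T)\ge T^2/2s$.

At $x_0$, the ratio $\|y-\lambda_1\|^2/d$ concentrates at $\psi^2+s<1$. Every $\lambda\notin\{0,\lambda_1\}$ has
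$$\|\lambda-x_0\|^2=\tfrac12\|\lambda\|^2+\tfrac12\|\lambda-\lambda_1\|^2-\tfrac14\|\lambda_1\|^2\ge\tfrac34\|\lambda_1\|^2 .$$
Apply Lemma A.2 with $\psi^2+s<r_1^2/d<r_2^2/d<\min(1,3\psi^2+s)$. It gives $M\in\{0,\lambda_1\}$ with probability $1-o(1)$. By symmetry, $P_{x_0}(E)\to1/2$.

*Phase $s>1$.* Take $x_0=0$, any $\theta$, and $E=\{\lambda:\langle\theta,\lambda\rangle\ge0\}$. Symmetry gives $P_0(E)\ge1/2$. At $-T\theta$ the event requires $\langle\theta,n+w\rangle\ge T$. This statistic has $V=1+s$, and $\Pr(M\notin\mathcal T)\le e^{-cd}$ in this phase. Lemma A.1(i) gives (A.7).

*Phase $1-\psi^2<s\le1$.* Take any $\theta$, put $R_0=\sqrt{(1-s)d}$ and $x_0=R_0\theta$, and let $h=C_2\sqrt{\log d}$. For $T=o(\sqrt d)$, the lattice point nearest to $x_0-T\theta$ is $0$. Define
$$E=\{\lambda\ne0:\ \langle\theta,\lambda-x_0\rangle\ge-h,\ \ \|\lambda-x_0\|^2\le dD+h\sqrt d\}.$$
At $x_0$, the variable $\|y\|^2$ has mean $d$ and Gaussian fluctuations of order $\sqrt d$. By L1, $M\neq0$ with probability at least $1/2-o(1)$. For large $C_2$, (A.3) and Lemma A.1(i) show that the other two conditions remove probability $o(1)$. Thus $f(0)\le C$.

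At $x_0-T\theta$, put $t'=\langle\theta,w\rangle$. If $M\in E$, the two defining inequalities and $\|y\|\ge\|w\|$ give
$$t+t'\ge T-h,$$
$$2T(t+t')-\chi-2\zeta-\omega\ge-h\sqrt d,$$
$$2(R_0-T)t+\chi-\omega\ge2R_0T-T^2 .$$
Add these with weights $s^2/2$, $sR_0/4d$ and $(2+s)R_0/4d$. The result is $\Gamma\ge(1-s/2-o(1))T$, for the statistic
$$\Gamma=\Big(1-\frac s2+o(1)\Big)t+\Big(\frac{s^2}2+o(1)\Big)t'+\frac{R_0}{2d}\big(\chi-s\zeta-(1+s)\omega\big).$$
Direct substitution gives $V(\Gamma)=s(1-s/2)+o(1)$. Lemma A.1(i) and (A.3) now give $f(T)\ge(1-o(1))T^2(2-s)/4s$, which is (A.7).

*Conclusion.* Integrating Lemma A.3 from $T=0$ gives the matching upper bound, so $f(T)=(1+o(1))T^2/2v$ when $T^2\asymp\ell$.

Fix $0<\beta_1<\beta_2<1$ and let $T_i=\beta_i\sqrt{2v\ell}$. On $[T_1,T_2]$ we have $\delta=o(e^{-f})$ uniformly. Under $(\epsilon,\delta)$-LDP, each step of length at most $\Delta$ therefore raises $f$ by at most $\epsilon+o(1)$. Hence
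$$(\beta_2^2-\beta_1^2-o(1))\,\ell\le(\epsilon+o(1))\Big(1+\frac{(\beta_2-\beta_1)\sqrt{2v\ell}}\Delta\Big).$$
This gives $\limsup\sigma_{\rm eff}^2\le4v/(\beta_1+\beta_2)^2$. Let $\beta_1,\beta_2\to1$. ∎

**Remark A.4.** In the free case, the assumption $s>1-\psi^2$ served only to ensure that $\|\lambda-x\|^2+sd\ge(1+c)d$ for all lattice points. For $s\le1$, a uniform dither puts the input at squared distance at least $(1-s/2)d$ from $\mathcal L$, except with probability at most $(1-s/2)^{d/2}$. Near such inputs, Lemma A.3 holds with $v=1+s$.

### B. Proof of Theorem III.2

#### 1) Converse

Extend the encoder to $\mathbb R^d$ by first projecting onto $\mathcal X$. Projection does not increase distances, so privacy is preserved.

Let $X\sim\mathcal N(0,P'I)$ with $0<P'<P$, independent of $S$, and let $\varphi$ be its density. Since $X\notin\mathcal X$ has exponentially small probability, R3 gives
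$$\mathbb E\|X-\hat x\|^2\le dD+o(1),\qquad\mathbb E\langle X,X-\hat x\rangle=o(1).\tag{B.1}$$
By R2,
$$dR\ge H(M|S)=I(X;M|S)+H(M|X,S).\tag{B.2}$$

*The information term.* By (B.1), the estimate $P'\hat x/(P'+D)$ has squared error at most $dP'D/(P'+D)+o(1)$. The Gaussian rate–distortion bound gives
$$I(X;M|S)\ge\frac d2\log(1+P'/D)-o(d).\tag{B.3}$$

Group privacy [11] states that $\rho$-zCDP becomes $j^2\rho$-zCDP for inputs joined by $j$ neighbor steps. Comparing with the input $0$ gives $I(X;M|S)\le\mathbb E(\|X\|+\Delta)^2/2\sigma^2$. Hence $\log(1+P'/D)\le P'/\sigma^2$. Letting $P'\to0$ shows that $D\ge\sigma^2$.

*The entropy term.* Fix the seed and a message $m$, and put $A(x)=-\log p_S(m|x)$. Keep only this message in the Rényi sum. For neighbors,
$$A(x')\le\frac\alpha{\alpha-1}A(x)+\frac{\alpha\Delta^2}{2\sigma^2}.$$
Optimizing $\alpha$ gives $\sqrt{2A(x')}\le\sqrt{2A(x)}+\Delta/\sigma$. Chaining along a segment yields, for all $x,x'$,
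$$\sqrt{2A(x')}\le\sqrt{2A(x)}+(\|x-x'\|+\Delta)/\sigma.\tag{B.4}$$

Fix $t>0$ and let $X'=X+t(X-\hat x)$. For each seed and message this is a dilation with Jacobian $(1+t)^d$. A change of variables gives
$$\mathbb E\left[(1+t)^d\,\frac{\varphi(X')\,p_S(M|X')}{\varphi(X)\,p_S(M|X)}\right]\le1 .$$
Write $H(M|X,S)=dh$, so that $h\le R$. Apply Jensen's inequality, then (B.1), (B.4) and Cauchy–Schwarz. After dividing by $d$,
$$\log(1+t)\le\frac{t^2D}{2P'}+\frac{t\sqrt{2hD}}\sigma+\frac{t^2D}{2\sigma^2}+o(1).$$
Let $d\to\infty$ and then $t\to0$ to obtain $\liminf h\ge\sigma^2/2D$. Combining this with (B.2) and (B.3), and letting $P'\to P$, proves $R\ge R^*$.

#### 2) Achievability

*The kernel.* Let $G$ have density proportional to $k$. The density of $\|G\|/\sqrt d$ at $r$ is proportional to $r^{-1}e^{d\Psi(r)}$, where
$$\Psi(r)=\log r-\frac{(r-r_0/\sqrt d)_+^2}{2\sigma_1^2}.$$
This function is strictly concave, with maximum $\frac12\log D_1-\sigma_1^2/2D_1$ at $r=\sqrt{D_1}$. By Laplace's method, $\|G\|^2/d$ concentrates exponentially at $D_1$, and
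$$\frac{\log N}d\to\frac12\log\frac{P+D_1+\eta}{D_1}+\frac{\sigma_1^2}{2D_1}+\eta.\tag{B.5}$$
By isotropy, $\Pr(y+G\notin\mathcal B)\le e^{-cd}$ whenever $\|y\|\le\sqrt{dP}+1$.

*The codebook.* Draw the $c_i$ independently and uniformly from $\mathcal B$. Put $\Lambda=N\int k/\operatorname{vol}(\mathcal B)\ge e^{\eta d}$. For $y,y'\in\mathcal B$, consider the following functions $F$ of $z\in\mathcal B$:

- $k(z-y)$ multiplied by $1$, by a coordinate of $z-y$, or by $\|z-y\|^2$;
- $(k(z-y)-e^\epsilon k(z-y'))_+$, which is needed only in Appendix C.

Each satisfies $|F(z)|\le Cd\,k(z-y)$. By Bernstein's inequality, $\sum_iF(c_i)$ differs from its mean by more than $\Lambda^{3/4}$ with probability at most $2\exp(-\Lambda^{1/2}/d^C)$.

Each $F$ is $d^C$-Lipschitz in $(y,y')$. A net of mesh $N^{-2}$ has $e^{O(d^2)}$ points. A union bound therefore gives a codebook for which every such $F$ satisfies
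$$\left|\frac1\Lambda\sum_iF(c_i)-\frac{\int_{\mathcal B}F}{\int k}\right|\le2\Lambda^{-1/4}.\tag{B.6}$$
Fix this codebook. For some $\xi=e^{-cd}$ and all $\|y\|\le\sqrt{dP}+1$, we obtain
$$\Big|\frac{Z(y)}\Lambda-1\Big|\le\xi,\qquad\Big\|\sum_i\pi_y(i)c_i-y\Big\|\le\xi,$$
$$\sum_i\pi_y(i)\|c_i-y\|^2\le dD_1(1+o(1)).$$
Moreover, $Z(y)\le(1+\xi)\Lambda$ on all of $\mathbb R^d$. Inside $\mathcal B$ this follows from (B.6). Outside, projecting $y$ onto $\mathcal B$ reduces its distance to every codeword.

*Accuracy.* The continuous map $y\mapsto x+y-\sum_i\pi_y(i)c_i$ sends the closed ball of radius $\xi$ around $x$ into itself. By Brouwer's theorem it has a fixed point, and the encoder uses the lexicographically first one. The output is then exactly unbiased. Its squared error is at most $dD_1(1+o(1))$, so R3 holds if $D_1<D$.

*Privacy.* The function $\|z\|^2/2\sigma_1^2-U(z)$ is convex, because it equals
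$$\max_{\|b\|\le r_0}\frac{2\langle z,b\rangle-\|b\|^2}{2\sigma_1^2}.$$
For $\alpha>1$ it follows that
$$\alpha U(z)-(\alpha-1)U(z')\ge U(\alpha z-(\alpha-1)z')-\frac{\alpha(\alpha-1)\|z-z'\|^2}{2\sigma_1^2}.$$
Exponentiating and summing over the codebook gives
$$\sum_i\pi_y(i)^\alpha\pi_{y'}(i)^{1-\alpha}\le e^{\alpha(\alpha-1)\|y-y'\|^2/2\sigma_1^2}\,\frac{Z(\alpha y-(\alpha-1)y')\,Z(y')^{\alpha-1}}{Z(y)^\alpha}.$$
The last fraction is at most $e^{3\alpha\xi}$, and neighbors give $\|y-y'\|\le\Delta+2\xi$. For $\alpha\ge1+\sqrt\xi$ we conclude that
$$\mathsf D_\alpha(\pi_y\|\pi_{y'})\le\alpha\left(\frac{(\Delta+2\xi)^2}{2\sigma_1^2}+3\sqrt\xi\right).$$
By monotonicity in $\alpha$, the same bound holds for all $\alpha>1$ with an extra factor $1+\sqrt\xi$. The scheme is thus $\sigma^2$-concentrated for large $d$ whenever $\sigma_1>\sigma$.

Letting $\sigma_1\downarrow\sigma$, $D_1\uparrow D$ and $\eta\downarrow0$ in (B.5) gives (3). ∎

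### C. Proof of Theorem III.3

The bound (B.3) does not use privacy, so it proves the converse.

For achievability, choose $\sigma^2<D_2<D_1<D$, and take $\sigma_1$ and $\eta$ small. As $D_1\uparrow D$ and $\sigma_1,\eta\downarrow0$, the rate (B.5) approaches $\frac12\log(1+P/D)$. Accuracy was proved in Appendix B.

For neighbors, put $b=y-y'$, so that $\|b\|\le\Delta+2\xi=(1+o(1))\Delta$. By (B.6) and the bounds on $Z$,
$$\sum_i(\pi_y(i)-e^\epsilon\pi_{y'}(i))_+\le\Pr\big(U(G+b)-U(G)>\epsilon\big)+e^{-cd}.$$
The convexity noted in Appendix B gives
$$U(G+b)-U(G)\le\langle\nabla U(G),b\rangle+\|b\|^2/2\sigma_1^2,$$
and the last term is $o(1)$.

Since $\|\nabla U(G)\|=(\|G\|-r_0)_+/\sigma_1^2$, we have $\|\nabla U(G)\|^2\le d/D_2$ except with probability $e^{-cd}$. Given its norm, the direction of $\nabla U(G)$ is uniform. A spherical cap of height parameter $r$ has measure at most $e^{-dr^2/2}$. The sum above is therefore at most
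$$\exp\Big(-\frac{D_2(\epsilon-o(1))^2}{2\|b\|^2}\Big)+2e^{-cd}\le\exp\Big(-(1-o(1))\frac{D_2}{\sigma^2}\,\ell\Big)+2e^{-cd}\le e^{-\ell}$$
for large $d$. This proves $(\epsilon,e^{-\ell})$-LDP. ∎
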